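# A Sharp Tightness Criterion for the Semidefinite Relaxation of Random Box Constrained Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle observed that their semidefinite relaxation often solves random box constrained total least squares problems exactly. We determine when this happens for large square or overdetermined systems with a fixed level of Gaussian noise. The matrix and the signal have i.i.d. entries, under distributional assumptions that include the original experiment. The answer is the sign of a number Δ computed from a scalar problem. If Δ > 0, then with probability tending to one the relaxation has a unique solution, of rank one. If Δ < 0, it has a relative gap bounded away from zero. The remaining case Δ = 0 occurs only at isolated noise levels.

## 1. Introduction

The subject of this paper is the box constrained regularized total least squares problem

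$$\text{(RTLS)}\qquad \min_{\mathbf x\in\mathbb R^n}\left\{\frac{\|\mathbf{Ax}-\mathbf b\|^2}{\|\mathbf x\|^2+1}:\ x_i^2\le 1,\ i=1,\dots,n\right\},$$

where $\mathbf A\in\mathbb R^{m\times n}$. It is a nonconvex problem with as many quadratic constraints as variables. By homogenization, Beck and Teboulle [7] obtained the semidefinite relaxation

$$\text{(SDR)}\qquad \min\{\operatorname{Tr}(\mathbf{MW}):\ \operatorname{Tr}\mathbf W=1,\ W_{ii}\le W_{n+1,n+1}\ (i\le n),\ \mathbf W\succeq\mathbf 0\},$$

with $\mathbf M=(\mathbf A,-\mathbf b)^T(\mathbf A,-\mathbf b)$. In their simulations its solution usually had rank one, and so gave the global minimizer of (RTLS).

We find the exact asymptotic boundary of this phenomenon. The criterion is stated in Section 2 in terms of a scalar problem, which is analyzed in Section 3. For Gaussian data, Section 4 constructs a dual certificate on one side of the boundary, and a feasible matrix better than every rank-one matrix on the other. Section 5 removes the Gaussian assumption on the noiseless matrix. Section 6 gives consequences for the algorithm of [7] and for the modeling of the box.

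**Notation.** Vectors and matrices are set in boldface, and val(P) is the optimal value of (P). For real random variables, $\langle X,Y\rangle=\mathbb E XY$ and $\|X\|^2=\mathbb EX^2$. The projection onto $[-1,1]$ is written clip. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability and $O(\cdot)$ holds w.h.p. The positive constants $c,C$ do not depend on $n$.

## 2. Motivation, Problem Formulation and Main Results

### 2.1. Motivation

With a single ellipsoidal or two-sided quadratic constraint, a ratio of quadratics has an exact semidefinite formulation under mild assumptions [6, 17]. With many constraints, semidefinite programs are used to compute lower bounds [1, 7]. General tightness results apply near a noiseless instance [11], or to random problems with far fewer constraints than variables [9]. Neither locates the transition seen in [7].

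Total least squares is maximum likelihood estimation when both $\mathbf A$ and $\mathbf b$ carry Gaussian errors. The observation of [7] is therefore an early instance of a question raised by Bandeira, Khoo and Singer [4]: why are relaxations of likelihood problems tight when the optimum differs from the true signal? For angular synchronization, sufficient conditions were proved in [3, 19]. Sharp thresholds are known for some problems with discrete unknowns [2, 20]. For nonnegative principal component analysis, tightness in small experiments turned out to be misleading [5].

In (RTLS), the minimizer, the active set and the multipliers all depend on the whole matrix. We must control the smallest eigenvalue of a certificate built from them.

### 2.2. Problem Formulation

The data are

$$\mathbf A=\mathbf A_{\rm T}+\sigma\mathbf E,\qquad \mathbf b=\mathbf A_{\rm T}\mathbf x_{\rm T}+\sigma\mathbf e,$$

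where $\mathbf E,\mathbf e$ are standard Gaussian and $\mathbf A_{\rm T},\mathbf x_{\rm T},\mathbf E,\mathbf e$ are independent. Our standing assumptions are:

(i) $\sigma>0$ is fixed and $n/m\to\gamma\in(0,1]$.

(ii) The entries of $\mathbf A_{\rm T}$ are i.i.d. with mean $\mu$ and variance 1. Their fixed law is a Lipschitz image of the normal law, for example a normal or uniform law.

(iii) The entries of $\mathbf x_{\rm T}$ are i.i.d. copies of a variable $\xi\in[-1,1]$ with $\|\xi\|>0$. If $\mu\ne0$, then $\xi$ has a unimodal density that is symmetric about a point of $[-\frac12,\frac12]$.

From now on $\mathbf A$ and $\mathbf b$ are divided by $\sqrt{m(1+\sigma^2)}$, and $\theta=\sigma^2/(1+\sigma^2)$.

Let $H$ be standard normal and independent of $\xi$. A random variable $X$ is *feasible* if $|X|\le1$ and, when $\mu\neq0$, also $\mathbb EX=\mathbb E\xi$. Put

$$R(X)^2=\|X-(1-\theta)\xi\|^2+\theta(1-\theta)\|\xi\|^2,\qquad \Phi(X)=R(X)-\sqrt\gamma\,\langle H,X\rangle .$$

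The scalar problem is

$$\lambda=\min\{\Phi(X)^2/\|X\|^2:\ X\text{ feasible}\}, \tag{1}$$

where the minimum is over joint laws of $(\xi,H,X)$. These laws form a compact set. Since $\langle H,X\rangle\le\|X-(1-\theta)\xi\|$, the function $\Phi$ is bounded away from zero on it. Hence the minimum is attained, and testing $X=\xi$ gives $0<\lambda\le\theta$.

Fix a minimizer $X$ and set

$$R=R(X),\quad N=\|X\|^2,\quad y=\Phi(X)/R,\quad \nu=y-\lambda .$$

Lemma 3.1 shows that $\nu>0$ and

$$X=\operatorname{clip}(P),\qquad P=a\xi+\kappa+\beta H,\qquad a=\frac{(1-\theta)y}{\nu},\quad \beta=\frac{\sqrt\gamma\,yR}{\nu}, \tag{2}$$

for a constant $\kappa$ that vanishes when $\mu=0$. Define

$$D=\nu(|P|-1)_+,\qquad g(t)=\frac1{1+\gamma\,\mathbb E(t+D)^{-1}}-t,\qquad \Delta=\sup_{0<t\le\nu}g(t)-\lambda. \tag{3}$$

The variable $D$ plays the role of the multiplier of a typical constraint.

### 2.3. Main Results

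**Theorem 2.1.** *Assume (i)–(iii).*

*(a) If $\Delta>0$, then w.h.p. (RTLS) has a unique minimizer $\mathbf x^*$, and the unique solution of (SDR) is*

$$\frac{1}{1+\|\mathbf x^*\|^2}\binom{\mathbf x^*}{1}\binom{\mathbf x^*}{1}^T.$$

*The common optimal value tends to $\lambda$, and the empirical law of the pairs $(x_{{\rm T},i},x_i^*)$ tends to the law of $(\xi,X)$, both in probability.*

*(b) If $\Delta<0$, there is $c>0$ such that w.h.p. $\operatorname{val(SDR)}\le(1-c)\operatorname{val(RTLS)}$ and no solution of (SDR) has rank one.*

**Theorem 2.2.** *Fix $\gamma$, $\mu$ and the law of $\xi$ as in (i)–(iii). The sign of $\Delta$ does not depend on the minimizer chosen in (1), and:*

*(a) $\Delta<0$ for all large $\sigma$.*

*(b) $\Delta>0$ for all small $\sigma$, provided that $\gamma<1$ or that the support of $\xi$ contains $1$ or $-1$.*

*(c) The set $\{\sigma:\Delta=0\}$ has no accumulation point in $(0,\infty)$.*

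We do not decide tightness when $\Delta=0$, and we do not prove that $\Delta$ changes sign only once.

**Example 2.3.** In [7, Example 4.2], the entries of $\mathbf A_{\rm T}$ and $\mathbf x_{\rm T}$ are uniform on $[0,1]$, and $\gamma$ is $1$ or $2/3$. After multiplying the data by $\sqrt{12}$, both theorems apply. For either shape, the relaxation is therefore tight w.h.p. at small noise and has a gap at large noise.

A rough numerical evaluation of (2)–(3), which plays no part in the proofs, puts the first zero of $\Delta$ at the following values, in the units of [7].

| shape | first zero of Δ |
|---|---|
| $m=n$ | $\sigma\approx0.009$ |
| $m=1.5\,n$ | $\sigma\approx0.11$ |

In [7], every rectangular instance was tight, and the largest noise level tried was $0.1$. For square instances at that level, the number of successes out of 100 fell from 86 to 54 to 29 as $n$ grew. The square instances with $\sigma=0.01$ were mostly tight for $n\le100$. They appear to lie just beyond the boundary, so their success should not persist in high dimension.

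## 3. Analysis of the Scalar Problem

### 3.1. Optimality Conditions

Write $p=\mathbb P(|P|<1)$ and $g_0(t)=t/(t+\gamma p)-t$. The function $g_0$ is concave.

**Lemma 3.1.** *Every minimizer of (1) has the form (2), with $\nu>0$, $0<a\le1$ and $p\ge c/(1+\beta)$ for an absolute constant $c$. Moreover,*

$$g<g_0,\qquad g_0(\nu)=\lambda,\qquad g_0'(\nu)=\beta^2p/R^2-1, \tag{4}$$

$$\beta^2p=R^2+\frac\lambda\nu(R^2-N)=N+a\big(\|\xi\|^2-2\langle X,\xi\rangle\big), \tag{5}$$

$$\mathbb E\frac{H^2}{t+D}<\mathbb E\frac1{t+D}\qquad(t>0). \tag{6}$$

**Proof.** The function $\Phi^2-\lambda\|\cdot\|^2$ depends smoothly on $\mathbb EX^2$, $\mathbb EX\xi$ and $\mathbb EXH$, which are linear in the joint law. The first order condition over joint laws says that $X$ almost surely minimizes $\nu x^2/2-Yx$ on $[-1,1]$, where

$$Y=(1-\theta)y\xi+\sqrt\gamma\,yRH+\kappa_0.$$

Here $\kappa_0$ is the multiplier of the mean constraint, and $\kappa_0=0$ if $\mu=0$. Thus $X=\operatorname{clip}(Y/\nu)$ if $\nu>0$, and $X=\operatorname{sign}Y$ otherwise. In both cases $\mathbb E(X\mid\xi)$ is strictly increasing in $\xi$, and it is odd if $\mu=0$. With the mean constraint when $\mu\ne0$, this gives $\langle X,\xi\rangle>0$.

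By definition,

$$\sqrt\gamma\langle H,X\rangle=(1-y)R,\qquad y^2R^2=\lambda N. \tag{7}$$

Using (7), the derivative of $\frac12(\Phi^2-\lambda\|\cdot\|^2)$ in the feasible direction $\xi-X$ equals $(\nu-(1-\theta)y)\langle X,\xi\rangle$. It is nonnegative, so $\nu\ge(1-\theta)y>0$. This proves (2) and $a\le1$.

Gaussian integration by parts gives $\langle H,X\rangle=\beta p$. Hence (7) yields $y=\nu/(\nu+\gamma p)$ and $\nu\beta^2p=yR^2-\lambda N$, from which the identities in (4) and (5) follow. The inequality $g<g_0$ holds because $\mathbb P(D=0)=p<1$.

We claim that the density $f$ of $P$ decreases on $[1,\infty)$ and increases on $(-\infty,-1]$. For $\mu=0$, this and the bound on $p$ follow from $|a\xi|\le1$.

For $\mu\ne0$, we may assume $\bar\xi:=\mathbb E\xi\in[0,\frac12]$. The density $f$ is unimodal and symmetric about $\bar P=\mathbb EP$, and $\bar P\ge0$ since $\mathbb EX\ge0$. By (5) and $\operatorname{Cov}(X,\xi)\ge0$,

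$$\bar P-\bar\xi\le\mathbb E(P-X)X=a\big(\|\xi\|^2-\langle X,\xi\rangle\big)+\kappa\bar\xi\le a(\operatorname{Var}\xi-\bar\xi^2)+\bar P\bar\xi .$$

Symmetry gives $\operatorname{Var}\xi\le(1-\bar\xi)^2$, so the right side is at most $1-2\bar\xi+\bar P\bar\xi$. Hence $\bar P\le1$, proving the claim. Unimodality and $\operatorname{Var}P\le1+\beta^2$ give $p\ge\frac12\mathbb P(|P-\bar P|<1)\ge c/(1+\beta)$.

Finally, $1/t-1/(t+D)$ is a positive mixture of the indicators of $\{|P|>L\}$ over all $L>1$, and

$$\mathbb E(H^2-1)1_{\{|P|>L\}}=\beta^2\big(f'(-L)-f'(L)\big).$$

This is nonnegative and not identically zero, which proves (6). □

Since $\nu P=(\nu+D)X$, the $L^2$ gradient of $\frac12(\Phi^2-\lambda\|\cdot\|^2)$ at $X$ is

$$y\big(X-(1-\theta)\xi\big)-\sqrt\gamma\,yRH-\lambda X=-DX+\nu\kappa. \tag{8}$$

### 3.2. Stability and the Scalar Relaxation

Let $U=U(\xi,H)$ be feasible, and let $(Z_q)$ be a Brownian motion independent of $\xi$. Define

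$$U_q=\mathbb E\big(U(\xi,Z_1)\mid\xi,Z_q\big),\qquad \psi_U(q)=R(U_q)^2/R(U)^2\qquad(0\le q\le1).$$

By the Hermite expansion, $\psi_U$ is a power series with nonnegative coefficients, with $\psi_U(0)>0$ and $\psi_U(1)=1$.

Call $U$ *stable* if $\psi_U(q)>q$ on $[0,1)$, or equivalently if $\psi_U'(1)\le1$. This is a form of the de Almeida–Thouless or replicon condition; see [8, 16]. For the minimizer, $\psi_X'(1)=\beta^2p/R^2$. Since $g(0+)=0<\lambda$, (4) gives

$$\beta^2p\ge R^2\ \Rightarrow\ \Delta<0,\qquad\qquad \beta^2p\le R^2\ \Rightarrow\ g<\lambda\ \text{ on }[\nu,\infty). \tag{9}$$

A *pair* $(U,S)$ consists of two functions of $(\xi,H)$ with $U$ feasible, $S\ge0$ and $U^2+S^2\le1$. It is stable if $U$ is. Put

$$\varphi(S)=\|S\|-\sqrt\gamma\,\mathbb ES\ge0,\qquad \Gamma(U,S)=\Phi(U)^2+\varphi(S)^2-\lambda\big(\|U\|^2+\|S\|^2\big).$$

Stable pairs will produce feasible matrices for (SDR), with $S^2$ describing the diagonal of the part of higher rank.

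**Lemma 3.2.** *If $\Delta<0$, there is a stable pair with $\Gamma<0$.*

**Proof.** We first show that an unstable pair $(U,S)$ can be made stable without increasing $\Gamma$. Let $q\in(0,1)$ be the smallest fixed point of $\psi_U$. Write $H=\sqrt qH_1+\sqrt{1-q}H_2$ with independent standard normals, and let $\mathbb E_1$ be expectation given $(\xi,H_1)$. Set

$$\hat U=\mathbb E_1U,\quad S_1^2=\mathbb E_1U^2-\hat U^2,\quad S_2^2=\mathbb E_1S^2,\quad \hat S^2=S_1^2+S_2^2 .$$

Then $(\hat U,\hat S)$ is a pair in the variables $(\xi,H_1)$, with the same sum of squared norms. It is stable because $\psi_{\hat U}(r)=\psi_U(qr)/q$.

From $\psi_U(q)=q$ we obtain $\Phi(\hat U)=\sqrt q\,\Phi(U)$ and $\|S_1\|=\sqrt{1-q}\,R(U)$. The Cauchy–Schwarz inequality gives $S_1\ge\mathbb E_1(H_2U)$, so

$$\varphi(S_1)\le\sqrt{1-q}\,\Phi(U). \tag{10}$$

By Jensen's inequality, $\varphi(S_2)\le\varphi(S)$ and $(\mathbb E\hat S)^2\ge(\mathbb ES_1)^2+(\mathbb ES_2)^2$. The triangle inequality in $\mathbb R^2$ then gives $\varphi(\hat S)^2\le\varphi(S_1)^2+\varphi(S_2)^2$. Therefore $\Gamma(\hat U,\hat S)\le\Gamma(U,S)$.

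If $X$ is unstable, apply this to $(X,0)$, which has $\Gamma=0$. Inequality (10) is strict since $X$ is not affine in $H$, and we are done.

Suppose that $X$ is stable. The function $g$ is positive near zero and tends to $-\infty$, so it has a maximizer $t>0$. By (9) and $\Delta<0$, we have $g(t)<\lambda$. With $k_j=\gamma\,\mathbb E(t+D)^{-j}$, the equation $g'(t)=0$ reads $k_2=(1+k_1)^2$. For $S_0=1/(t+D)$, it follows that

$$\varphi(S_0)^2+\mathbb EDS_0^2=(1+k_1-tk_2)/\gamma=g(t)\|S_0\|^2 .$$

Take $S=\varepsilon S_0$ and $U=\operatorname{clip}(P+\kappa_\varepsilon)\sqrt{1-S^2}$. Here $\kappa_\varepsilon=O(\varepsilon^2)$ restores the mean constraint if $\mu\ne0$, and is zero otherwise. By (8),

$$\Gamma(U,S)=\varepsilon^2(g(t)-\lambda)\|S_0\|^2+o(\varepsilon^2),$$

which is negative for small $\varepsilon$. If this pair is unstable, apply the first part of the proof. □

### 3.3. Proof of Theorem 2.2

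Suppose that $\Delta\ge0$ for some minimizer $X$. By (4), the supremum in (3) is attained at some $t\in(0,\nu)$. For feasible $X+V$, put $\delta=R(X+V)-R$ and $j=\sqrt\gamma\langle H,V\rangle$. Expansion and (8) give

$$\Phi(X+V)^2-\lambda\|X+V\|^2=-2\mathbb EDXV+\nu\|V\|^2-y\delta^2+(\delta-j)^2 .$$

We have $|\delta|\le\|V\|$, and $-2XV\ge V^2$ where $D>0$. Also $j^2\le k'\,\mathbb E(t+D)V^2$, with $k'=\gamma\,\mathbb E[H^2/(t+D)]$. Since $(\delta-j)^2+j^2/k'\ge\delta^2/(1+k')$, we obtain

$$\Phi(X+V)^2-\lambda\|X+V\|^2\ge\min\Big\{\nu-t,\ \frac1{1+k'}-t-\lambda\Big\}\|V\|^2 . \tag{11}$$

The constant is positive by (6). Thus the minimizer is unique in this case, and the sign of $\Delta$ is always well defined.

(a) Suppose that $\Delta\ge0$ along a sequence with $\theta\to1$. By (9) and (5), $\beta^2p<R^2<N\le1$. Hence $\beta$ is bounded, and $a=(1-\theta)\beta/(\sqrt\gamma R)$. Since

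$$R^2-N=(1-\theta)\big(\|\xi\|^2-2\langle X,\xi\rangle\big)<0,$$

we have $N\ge\|\xi\|^2/4$ and $R^2-N\to0$. Therefore $a\to0$, and (5) gives $\beta^2p-R^2\to0$.

Along a subsequence the parameters converge, with $0<\beta<\infty$, $0<p<1$, $y=1-\sqrt{\gamma p}>0$ and $\nu,\lambda>0$. In the limit (4) holds with $g_0'(\nu)=0$, so the limit of $\Delta$ is negative. This is a contradiction.

(b) First let $\gamma<1$ and $\theta<(1-\sqrt\gamma)^2$. Since $y\ge1-\sqrt\gamma$ and $\lambda\le\theta$, (7) gives $R^2<N$. So $X$ is stable by (5). Also $g(t)\ge t/(t+\gamma)-t$, and the maximum of the right side is $(1-\sqrt\gamma)^2>\lambda$. By (9), $\Delta>0$.

Now let $\gamma=1$ and $\theta\to0$. Then $\Phi(X)\to0$. In any limit law, $X-\xi$ is therefore a multiple of $H$, and hence zero because it is bounded. Thus $R\to0$, $X$ is eventually stable, $\beta\to0$, $a\to1$ and $\kappa\to0$.

Here $\lambda=\nu^2\beta^2/N$, and $g_0(\nu)>0$ gives $\nu<1-p$. With $d=(|P|-1)_+$, the inequality $1/z\ge2-z$ yields

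$$g(\beta\nu)-\lambda\ge\beta\nu(1-p)\Big[\mathbb E\Big(\frac d{\beta+d}\,\Big|\,d>0\Big)-\beta\Big(1+\frac1N\Big)\Big].$$

Condition further on $\xi$ and on the endpoint that $P$ crosses. Let $\rho$ be the distance of $a\xi+\kappa$ from that endpoint, taken as zero if it already lies beyond. The Gaussian tail estimate shows that the conditional mean of $d/(\beta+d)$ is at least $c\beta/(\beta+\rho)$. Since the support of $\xi$ reaches an endpoint, crossings from any fixed positive distance have a vanishing share of the probability of $\{d>0\}$. The bracket is therefore positive for small $\theta$.

(c) Limits of minimizers are minimizers, and the parameters in (2)–(3) are continuous in $\sigma$ and the joint law. Hence the zero set of $\Delta$ is closed in $(0,\infty)$.

Restrict (1) to the variables $\operatorname{clip}(a\xi+\kappa+\beta H)$, with $\kappa$ determined by the mean constraint when $\mu\ne0$. The objective is then real analytic in $(a,\beta,\sigma)$. At a zero of $\Delta$, (11) shows that its minimum is unique and nondegenerate. By the implicit function theorem, the minimizer is unique and analytic in $\sigma$ nearby.

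The harmonic mean $1/\mathbb E(t+D)^{-1}$ is concave in $t$ with positive derivative, so $g''<0$. The maximum in (3) is thus interior and nondegenerate, and $\Delta$ is analytic near each of its zeros. Consequently the accumulation points of the zero set form an open and closed subset of $(0,\infty)$. By (a), this subset is empty. □

## 4. Gaussian Data

The mean $\mu$ affects only one direction of the residual. Let $\mathbf\Pi$ be the projection onto $\mathbf 1^\perp\subset\mathbb R^m$ if $\mu\ne0$, and the identity otherwise. Put $\mathbf B=\mathbf{\Pi A}$. Then $\|\mathbf B\|=O(1)$.

In this section $\mathbf A_{\rm T}$ is Gaussian. Regressing $\mathbf{\Pi b}$ on $\mathbf B$ gives

$$\mathbf\Pi(\mathbf{Ax}-\mathbf b)=\mathbf G\mathbf w(\mathbf x),\qquad \mathbf w(\mathbf x)=\Big(\mathbf x-(1-\theta)\mathbf x_{\rm T},\ \sqrt{\theta+\theta(1-\theta)\|\mathbf x_{\rm T}\|^2}\Big).$$

In a basis of the range of $\mathbf\Pi$, the matrix $\mathbf G$ has i.i.d. $N(0,1/m)$ entries and is independent of $\mathbf x_{\rm T}$. Its first $n$ columns are $\mathbf B$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$.

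We use Gordon's inequality [12] in the following form. For any such Gaussian matrix, and any deterministic family of vectors $\mathbf u_\alpha$ and numbers $s_\alpha$,

$$\mathbb P\big(\exists\alpha:\|\mathbf{Gu}_\alpha\|<s_\alpha\big)\le2\,\mathbb P\big(\exists\alpha:\|\mathbf g\|\|\mathbf u_\alpha\|-\mathbf h_0^T\mathbf u_\alpha<\sqrt m\,s_\alpha\big). \tag{12}$$

Here $\mathbf g$ and $\mathbf h_0$ are independent standard normal vectors, with one entry per row and per column respectively.

### 4.1. Construction of Feasible Points

The next lemma is Bartlett's decomposition with adaptively chosen directions. Conditioning of this kind underlies [8].

**Lemma 4.1.** *Fix $T$. Let $\mathbf h_1,\dots,\mathbf h_T$ be standard normal vectors in $\mathbb R^{n+1}$, independent of each other and of $\mathbf x_{\rm T}$. Let $\mathbf v_1,\dots,\mathbf v_T$ be orthonormal, with $\mathbf v_j$ a function of $\mathbf x_{\rm T},\mathbf h_1,\dots,\mathbf h_{j-1}$. The joint law of $\mathbf x_{\rm T}$ and $\mathbf G^T\mathbf G$ can be realized with*

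$$\mathbf G^T\mathbf G=\sum_{j=1}^T\mathbf r_j\mathbf r_j^T+\mathbf Q\mathbf G'^T\mathbf G'\mathbf Q,\qquad \mathbf r_j=\mathbf v_j-\mathbf h_j/\sqrt m+o(1).$$

*Here $\mathbf Q$ projects onto the orthogonal complement of the $\mathbf v_j$, and $\mathbf G'$ is an independent Gaussian matrix with $T$ fewer rows.*

**Proof.** Rotate the rows of $\mathbf G$ so that $\mathbf{Gv}_1$ points along the first axis. The first row becomes $\|\mathbf{Gv}_1\|\mathbf v_1$ plus an independent Gaussian vector in $\mathbf v_1^\perp$, and $\|\mathbf{Gv}_1\|=1+o(1)$. The other rows form an independent Gaussian matrix on $\mathbf v_1^\perp$. Repeat the argument with that matrix.

At step $j$, complete the Gaussian vector to $-\mathbf h_j/\sqrt m$ by adding independent components along $\mathbf v_1,\dots,\mathbf v_j$. These components have norm $o(1)$. □

We choose the directions as martingale increments, an idea taken from [15].

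**Lemma 4.2.** *Let $(U,S)$ be a stable pair and $\eta>0$. The directions in Lemma 4.1, and a fixed unit vector $(c_j)$, can be chosen with the following properties. Let $\mathbf h$ consist of the first $n$ coordinates of $\sum c_j\mathbf h_j$, and let $\tilde x_i=U(x_{{\rm T},i},h_i)$. Then*

$$\|\mathbf\Pi(\mathbf A\tilde{\mathbf x}-\mathbf b)\|^2=n\big(\Phi(U)^2+O(\eta)\big), \tag{13}$$

$$\mathbf B^T(\mathbf A\tilde{\mathbf x}-\mathbf b)=\frac{\Phi(U)}{R(U)}\big(\tilde{\mathbf x}-(1-\theta)\mathbf x_{\rm T}\big)-\sqrt\gamma\,\Phi(U)\mathbf h+O(\eta\sqrt n). \tag{14}$$

*For some fixed $r$ there is also $\mathbf Z\in\mathbb R^{n\times r}$, with row norms $S(x_{{\rm T},i},h_i)$ and column sums $o(n^{2/3})$, such that*

$$\|\mathbf{BZ}\|_F^2=n\big(\varphi(S)^2+O(\eta)\big).$$

**Proof.** Put $q_0=0$ and $q_{j+1}=\psi_U(q_j)$, stopping if the value 1 is reached. Stability gives $q_j\uparrow1$. Obtain $\mathbf x^j$ by evaluating $U_{q_j}$ coordinatewise, with $\xi$ replaced by $\mathbf x_{\rm T}$ and $Z_{q_j}$ by $\sum_{l\le j}\sqrt{q_l-q_{l-1}}\,\mathbf h_l$.

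Consider the vectors

$$\mathbf w(\mathbf x^0),\quad \mathbf x^1-\mathbf x^0,\quad \mathbf x^2-\mathbf x^1,\ \dots,$$

divided by $\sqrt n$. By the martingale property and the law of large numbers, they are asymptotically orthogonal. The squared norm of the $j$th one tends to $R(U)^2(q_j-q_{j-1})$. Let $\mathbf v_1,\mathbf v_2,\dots$ be their Gram–Schmidt orthonormalization, which is adapted as required.

Take $c_j=\sqrt{(q_j-q_{j-1})/q_T}$ for $j\le T$, with $T$ large. Both $U_{q_{T-1}}$ and $U(\xi,Z_{q_T}/\sqrt{q_T})$ tend to $U(\xi,Z_1)$ in $L^2$, so

$$\mathbf w(\tilde{\mathbf x})/\sqrt n=R(U)\sum_jc_j\mathbf v_j+O(\eta).$$

Also $\mathbf h_j^T\mathbf w(\tilde{\mathbf x})/\sqrt{mn}\to\sqrt\gamma\,c_j\langle H,U\rangle$. Hence the vector with entries $\mathbf r_j^T\mathbf w(\tilde{\mathbf x})/\sqrt n$ is within $O(\eta)$ of $(\Phi(U)c_j)$. Lemma 4.1 now gives (13) and (14). The implied constants do not depend on $T$, since $\|\mathbf G\|=O(1)$.

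To construct $\mathbf Z$, assume $\|S\|>0$ and put $s_i=S(x_{{\rm T},i},h_i)$. Continue the decomposition with any admissible $\mathbf v_{T+1}$. For $j>T$, obtain $\mathbf v_{j+1}$ by orthonormalizing the entrywise product $\mathbf s\circ\mathbf h_j$ against the earlier directions. By independence,

$$\mathbf s\circ\mathbf h_j/\sqrt n=\|S\|\mathbf v_{j+1}+o(1).$$

For a block $J$ of $K$ consecutive indices larger than $T$, let $\mathbf z_J=K^{-1/2}\sum_{j\in J}\mathbf s\circ\mathbf h_j$. Then

$$\mathbf r_j^T\mathbf z_J/\sqrt n\to K^{-1/2}\big(\|S\|1_{\{j-1\in J\}}-\sqrt\gamma\,\mathbb ES\,1_{\{j\in J\}}\big).$$

Thus $\|\mathbf{Bz}_J\|^2/n=\varphi(S)^2+O(1/K)$.

Use $r$ disjoint blocks and take the vectors $\mathbf z_J/\sqrt r$ as columns. Row $i$ has squared norm $s_i^2\chi_r^2/r$. Rescaling each row to norm $s_i$ changes the matrix by $O(\sqrt{n/r})$ in Frobenius norm. The resulting rows are i.i.d., bounded and centered. Taking $K$ and $r$ large completes the proof. □

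### 4.2. The Basic Estimates

For $\mu\neq0$, call $(\mathbf x,\mathbf Z)$ *balanced* if all column sums of $(\mathbf x-\mathbf x_{\rm T},\mathbf Z)$ are at most $n^{2/3}$ in absolute value. For $\mu=0$ the word imposes no condition. The matrix $\mathbf Z$ may be absent. Define

$$L(\mathbf x)=\|\mathbf\Pi(\mathbf{Ax}-\mathbf b)\|^2-\lambda\|\mathbf x\|^2-2\nu\kappa\,\mathbf 1^T(\mathbf x-\mathbf x_{\rm T}).$$

Let $d(\mathbf x)$ be the quadratic Wasserstein distance from the empirical law of $(x_{{\rm T},i},x_i)$ to the law of $(\xi,X)$.

**Proposition 4.3.**

*(a) For every $0<\lambda'<\lambda$ there is $c>0$ such that, w.h.p., all balanced $\mathbf x\in[-1,1]^n$ satisfy*

$$\|\mathbf\Pi(\mathbf{Ax}-\mathbf b)\|^2\ge\lambda'\|\mathbf x\|^2+cn.$$

*(b) For every stable pair and $\eta>0$, w.h.p. there is a balanced $(\mathbf x,\mathbf Z)$, with a fixed number of columns and rows of norm at most one, such that*

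$$\|\mathbf\Pi(\mathbf{Ax}-\mathbf b)\|^2+\|\mathbf{BZ}\|_F^2-\lambda\big(\|\mathbf x\|^2+\|\mathbf Z\|_F^2\big)\le n\big(\Gamma(U,S)+\eta\big).$$

*If $S=0$, one can take $\mathbf Z=\mathbf 0$.*

*(c) Let $\Delta>0$. For every $\eta>0$ there is $\varepsilon>0$ such that, w.h.p.,*

$$L(\mathbf x)+\|\mathbf B(\mathbf z+\mathbf z')\|^2-\Big(\lambda+\frac\Delta2\Big)\|\mathbf z+\mathbf z'\|^2\ge n\Big(\frac\Delta4d(\mathbf x)^2-\eta\Big) \tag{15}$$

*whenever $x_i^2+z_i^2\le1$ for all $i$, $\|\mathbf z'\|\le\sqrt n$, and $\mathbf z'$ is supported on at most $\varepsilon n$ coordinates, on which $\mathbf z$ vanishes.*

The vector $\mathbf z'$ is not subject to the box. It is needed to exclude eigenvectors with a few large entries.

**Proof.** (a) For any sequence of balanced vectors in the box, each limit of the empirical laws of $(x_{{\rm T},i},h_{0,i},x_i)$ is feasible for (1). On feasible laws, $\Phi^2-\lambda'\|\cdot\|^2\ge(1-\lambda'/\lambda)\Phi^2$ is bounded away from zero. Apply (12) to the vectors $\mathbf w(\mathbf x)$, with thresholds $(\lambda'\|\mathbf x\|^2+cn)^{1/2}$ and $c$ small.

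(b) This follows from Lemma 4.2.

(c) By (9), $X$ is stable. Apply Lemma 4.2 to $(X,0)$, and let $D_i$ be the value of $D$ at $(x_{{\rm T},i},h_i)$. As in [10], we use a comparison inequality after conditioning on the construction.

Choose $t$ with $g(t)=\lambda+\Delta$, and put $k=\gamma\,\mathbb E(t+D)^{-1}$. Let $\mathbf D_I$ be $\operatorname{diag}(D_i)$ with the entries in $I$ replaced by zero, and let $\mathbf\Lambda_I=t\mathbf I+\mathbf D_I$.

For $I=\emptyset$, the matrix $(\mathbf h_j^T\mathbf\Lambda_I^{-1}\mathbf h_l/m)_{0\le j,l\le T}$, formed from the first $n$ coordinates, converges. Its limit has eigenvalue $\gamma\,\mathbb E[H^2/(t+D)]$ along $(0,c_1,\dots,c_T)$ and eigenvalue $k$ on the orthogonal complement. By (6), the limit has norm $k$. By uniform integrability, passing to any $I$ with $|I|\le\varepsilon n$ changes the matrix by at most $\eta/2$ if $\varepsilon$ is small. So, w.h.p.,

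$$\frac1m\sum_{j=0}^T(\mathbf h_j^T\mathbf u)^2\le(k+\eta)\,\mathbf u^T\mathbf\Lambda_I\mathbf u\qquad(\mathbf u\in\mathbb R^n,\ |I|\le\varepsilon n).$$

For a unit vector $\mathbf u$, we have $\|\mathbf{Bu}\|^2=\sum_j(\mathbf r_j^T\mathbf u)^2+\|\mathbf G'\mathbf{Qu}\|^2$. Consider

$$\Big(\mathbf r_1^T\mathbf u,\dots,\mathbf r_T^T\mathbf u,\ \big(\|\mathbf g\|\|\mathbf{Qu}\|-\mathbf h_0^T\mathbf{Qu}\big)_+/\sqrt m\Big).$$

Uniformly in $\mathbf u$ and $I$, this vector is within $((k+\eta)\mathbf u^T\mathbf\Lambda_I\mathbf u)^{1/2}+o(1)$ of the unit vector $(\mathbf v_1^T\mathbf u,\dots,\mathbf v_T^T\mathbf u,\|\mathbf{Qu}\|)$. Its norm is therefore at least

$$\rho=1-\eta-\big((k+\eta)\mathbf u^T\mathbf\Lambda_I\mathbf u\big)^{1/2}.$$

Apply (12) conditionally to $\mathbf G'$, with thresholds $(\rho_+^2-\sum_j(\mathbf r_j^T\mathbf u)^2)^{1/2}$ for those $(\mathbf u,I)$ where the radicand is positive. We obtain $\|\mathbf{Bu}\|\ge\rho$ for all $\mathbf u$ and $I$, w.h.p. The Cauchy–Schwarz inequality then gives

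$$\|\mathbf{Bu}\|^2+\mathbf u^T\mathbf\Lambda_I\mathbf u\ge\frac{(1-\eta)^2}{1+k+\eta}.$$

For small $\eta$, it follows that

$$\mathbf B^T\mathbf B+\mathbf D_I\succeq(\lambda+\Delta/2)\mathbf I\qquad(|I|\le\varepsilon n). \tag{16}$$

By (8), (13) and (14), the quadratic function $L(\mathbf x)+\sum_iD_i(x_i^2-1)$ has value $O(\eta n)$ and gradient $O(\eta\sqrt n)$ at $\tilde{\mathbf x}$. Using (16) with $I=\emptyset$, we get

$$L(\mathbf x)\ge\sum_iD_iz_i^2+\frac\Delta4\|\mathbf x-\tilde{\mathbf x}\|^2-O(\eta n).$$

Now apply (16) to $\mathbf z+\mathbf z'$, with $I$ the support of $\mathbf z'$. Since $d(\mathbf x)\le\|\mathbf x-\tilde{\mathbf x}\|/\sqrt n+o(1)$, rescaling $\eta$ proves (15). □

## 5. General Data and Exact Tightness

### 5.1. Removing the Gaussian Assumption

We use Lindeberg's replacement method, as in [13], and treat the large coordinates separately, as in [18].

**Lemma 5.1.** *Proposition 4.3 holds under assumptions (i)–(iii).*

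**Proof.** Condition on $\mathbf x_{\rm T}$. Let $\mathcal V\subset[-1,1]^{n\times(r+1)}$ be nonempty, with $r$ fixed, and let $f$ be a function on it with $|f|\le C$. Let $\mathbf z'$ have norm at most $\sqrt n$ and be supported in a set $I$ with $|I|\le\varepsilon n$. Each assertion of the proposition is a bound on quantities of the form

$$\Xi=\inf_{(\mathbf x,\mathbf z_1,\dots,\mathbf z_r)\in\mathcal V}\Big\{\frac1n\Big(\|\mathbf\Pi(\mathbf{Ax}-\mathbf b)\|^2+\|\mathbf B(\mathbf z_1+\mathbf z')\|^2+\sum_{j\ge2}\|\mathbf{Bz}_j\|^2\Big)+f\Big\}.$$

All estimates below are uniform in $\mathbf x_{\rm T},\mathcal V,f$ and $\mathbf z'$.

*Concentration.* The centered and normalized data matrices have bounded operator norms outside an event of probability $e^{-cn}$. That event contributes $o(1)$ to the expectations below. On its complement, $\Xi$ is a $C/\sqrt n$-Lipschitz function of the unnormalized entries. By (ii), Lipschitz extension and Gaussian concentration,

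$$\mathbb P(|\Xi-\mathbb E\Xi|>\eta)\le e^{-c(\eta)n}\quad\text{for large }n. \tag{17}$$

*Columns outside $I$.* When $\mu\ne0$, write each projected residual through $\|\mathbf{\Pi u}\|^2=\min_\tau\|\mathbf u+\tau\mathbf 1\|^2$, where $\mathbf u$ is formed from the centered data. We may restrict to $|\tau|\le C$. The objective becomes $n^{-1}\sum_{l=1}^m\|\boldsymbol\rho_l\|^2+f$, where $\boldsymbol\rho_l\in\mathbb R^{r+1}$ depends only on row $l$ of the data.

Divide the range of the variables into cubes of side $\delta$. In each nonempty cube, keep one point that nearly minimizes $f$. This leaves $e^{C_\delta n}$ points and changes the infimum by $O(\delta)$. At a further cost $C_\delta/K$, replace the minimum by

$$F=-\frac1{Kn}\log\sum\exp\Big(-K\sum_l\|\boldsymbol\rho_l\|^2-Knf\Big).$$

For $i\notin I$, the third derivative of $F$ in the entry $(\mathbf A_{\rm T})_{li}$ is bounded by $C_Kn^{-1}m^{-3/2}$ times the Gibbs average of $1+\|\boldsymbol\rho_l\|^3$.

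The weight $e^{-K\|\boldsymbol\rho_l\|^2}$ is decreasing in $\|\boldsymbol\rho_l\|$. By Chebyshev's association inequality, deleting this weight can only increase the average. The remaining weights are independent of row $l$, and $\mathbb E\|\boldsymbol\rho_l\|^3\le C$ at every fixed point.

Taylor's formula now shows that replacing one entry by a Gaussian with the same mean and variance changes $\mathbb EF$ by at most $C_Kn^{-1}m^{-3/2}$. All replacements together cost $C_Km^{-1/2}$. Letting $n\to\infty$, then $K\to\infty$, then $\delta\to0$, we see that they change $\mathbb E\Xi$ by $o(1)$.

*Columns in $I$.* Delete the contributions of these columns to all residuals, except for $\mathbf{Bz}'$. This changes $\mathbb E\Xi$ by $O(\sqrt\varepsilon)$. The other columns and $\mathbf e$ are now Gaussian and independent of $\mathbf{Bz}'$. By rotation invariance, the conditional expectation depends on $\mathbf{Bz}'$ only through its norm. In both models this norm is $\|\mathbf z'\|+o(\sqrt n)$.

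Thus $\mathbb E\Xi$ differs from its Gaussian value by $O(\sqrt\varepsilon)+o(1)$. With (17), this transfers (a) and (b), in which $\mathbf z'=\mathbf 0$.

For (c), take a union bound over $I$ and over an $\eta\sqrt n$-net of vectors $\mathbf z'$ supported in $I$. There are at most $\exp(Cn\varepsilon\log(1/(\varepsilon\eta)))$ choices, so (17) suffices when $\varepsilon$ is small. Passing from the net to all $\mathbf z'$ costs $O(\eta)$. □

### 5.2. Proof of Theorem 2.1

If $\mu\ne0$, put $\mu'=\mu/\sqrt{1+\sigma^2}$. Separating the component of the residual along $\mathbf 1$ gives

$$\|\mathbf{Ax}-\mathbf b\|^2=\|\mathbf\Pi(\mathbf{Ax}-\mathbf b)\|^2+\mu'^2(\boldsymbol\ell^T\mathbf x-\ell_0)^2, \tag{18}$$

where $\|\boldsymbol\ell-\mathbf 1\|=O(1)$ and $\ell_0=\mathbf 1^T\mathbf x_{\rm T}+O(\sqrt n)$. If $\mu=0$, the last term is absent.

Let $\mathbf x^*$ minimize (RTLS), with value $\lambda^*$. Testing $\mathbf x_{\rm T}$ gives $\lambda^*\le\theta+o(1)$, so $\mathbf x^*$ is balanced by (18). Proposition 4.3(a) yields

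$$\lambda^*\ge\lambda-o(1). \tag{19}$$

For upper bounds, take $(\mathbf x,\mathbf Z)$ from Proposition 4.3(b). When $\mu\ne0$, replace it by $(1-\delta)(\mathbf x,\mathbf Z)+\delta\mathbf 1\mathbf u^T$ with $\delta=n^{-1/4}$. Choose $\mathbf u$ so that the new point satisfies $\boldsymbol\ell^T\mathbf x=\ell_0$ and $\boldsymbol\ell^T\mathbf Z=\mathbf 0$. Balance gives $\mathbf u=(\mathbb E\xi,0,\dots,0)+o(1)$, so the rows stay in the unit ball. The inequality in (b) now holds without $\mathbf\Pi$, up to $o(n)$.

*The case $\Delta<0$.* Use the pair from Lemma 3.2. After division by its trace, the matrix

$$\begin{pmatrix}\mathbf{xx}^T+\mathbf{ZZ}^T&\mathbf x\\ \mathbf x^T&1\end{pmatrix}$$

is feasible for (SDR). The trace is at most $n+1$, so for small $\eta$ its value is at most $\lambda+\Gamma/2<\lambda$. Together with (19), this proves the gap. A feasible matrix of rank one has $W_{n+1,n+1}>0$ and corresponds to a point of the box, so it cannot be optimal.

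*The case $\Delta>0$.* Use the pair $(X,0)$. By Proposition 4.3(a), the resulting vector satisfies $\|\mathbf x\|^2\ge cn$ for all small $\eta$. Hence $\lambda^*\to\lambda$ and $L(\mathbf x^*)\le o(n)$. Inequality (15) with $\mathbf z=\mathbf z'=\mathbf 0$ shows that $d(\mathbf x^*)\to0$, and that $\mathbf x^*$ minimizes $L$ on the box up to $o(n)$.

The optimality conditions for (RTLS) provide a diagonal matrix $\mathbf D^*\succeq\mathbf 0$, supported where $|x_i^*|=1$, such that

$$\mathbf A^T(\mathbf{Ax}^*-\mathbf b)-\lambda^*\mathbf x^*+\mathbf D^*\mathbf x^*=\mathbf 0. \tag{20}$$

We claim that

$$\tfrac12\nabla L(\mathbf x^*)=-\mathbf D^*\mathbf x^*+o(\sqrt n). \tag{21}$$

This is immediate if $\mu=0$. Otherwise, (18) and (20) give it with an extra term $s\boldsymbol\ell$ for some scalar $s$. Since $d(\mathbf x^*)\to0$, the set $J=\{i:|x_i^*|\le\frac12\}$ has at least $cn$ elements. The Hessian of $L$ is bounded, so near minimality along $\pm\mathbf 1_J$ gives $\mathbf 1_J^T\nabla L(\mathbf x^*)=o(n)$. As $\mathbf D^*$ vanishes on $J$, we get $s=o(1)$, proving (21).

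The main step is to show that w.h.p.

$$\mathbf B^T\mathbf B+\mathbf D^*\succeq(\lambda+\Delta/4)\mathbf I. \tag{22}$$

Fix a small $\rho>0$. Choose constants $1=K_1<K_2<\dots$ recursively as follows. Put $\tau_j=\rho/K_j$, and take $K_{j+1}$ so large that (15) holds with $\eta=\tau_j^2\Delta/10$ and $\varepsilon=K_{j+1}^{-2}$. Only the indices $j\le\lceil\rho^{-2}\rceil$ are used, so these inequalities hold simultaneously w.h.p.

Suppose that a unit vector $\mathbf u$ violates (22). For one of these indices $j$, the coordinates with $K_j<\sqrt n|u_i|\le K_{j+1}$ have total norm at most $\rho$. Discard them. Let $\mathbf z$ be the part of $\tau_j\sqrt n\,\mathbf u$ on the smaller coordinates, and $\mathbf z'$ its part on the larger ones. Then $|z_i|\le\rho$, and $\mathbf z'$ has at most $n/K_{j+1}^2$ nonzero entries.

Set $x_i=x_i^*\sqrt{1-z_i^2}$. We have $x_i^2+z_i^2\le1$ and $\|\mathbf x-\mathbf x^*\|^2\le\rho^2\tau_j^2n$. By (21),

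$$L(\mathbf x)\le(1+\rho^2)\,\mathbf z^T\mathbf D^*\mathbf z+C\rho^2\tau_j^2n+o(n).$$

The left side of (15) is therefore at most

$$\tau_j^2n\big(\|\mathbf{Bu}\|^2+\mathbf u^T\mathbf D^*\mathbf u-\lambda-\Delta/2+C\rho\big)+o(n)\le-\tau_j^2n\Delta/8$$

for small $\rho$ and large $n$. This contradicts (15) and proves (22).

Finally, let

$$\mathbf S=\mathbf M-\lambda^*\mathbf I+\operatorname{diag}(\mathbf D^*,-\operatorname{Tr}\mathbf D^*).$$

By (20) and the definition of $\lambda^*$, this matrix annihilates $(\mathbf x^*,1)$. Its leading $n\times n$ block is positive definite by (22), since $\mathbf A^T\mathbf A\succeq\mathbf B^T\mathbf B$. Thus $\mathbf S\succeq\mathbf 0$, with kernel spanned by $(\mathbf x^*,1)$. Every feasible $\mathbf W$ satisfies

$$\operatorname{Tr}(\mathbf{MW})=\lambda^*+\operatorname{Tr}(\mathbf{SW})+\sum_iD_{ii}^*(W_{n+1,n+1}-W_{ii})\ge\lambda^*.$$

Equality forces the range of $\mathbf W$ into this kernel. This proves both uniqueness assertions. □

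## 6. Algorithmic and Modeling Consequences

Algorithm QCRQ-SDR of [7] solves (SDR) and dehomogenizes a leading eigenvector of the solution. By Theorem 2.1, it returns the exact global minimizer w.h.p. whenever $\Delta>0$.

It is shown in [7, Theorem 4.5] that the representation $x_i^2\le1$ never gives a weaker bound than $-1\le x_i\le1$. Let (SDR-L) be the relaxation for the linear representation, in which the box constraints become $|W_{i,n+1}|\le W_{n+1,n+1}$.

**Corollary 6.1.** *Assume (i)–(iii). If $\lambda>(1-\sqrt\gamma)^2$, then w.h.p. (SDR-L) has a relative gap bounded away from zero. In particular, let $\gamma=1$ and let the support of $\xi$ contain $1$ or $-1$. Then (SDR-L) fails w.h.p. at every fixed noise level, while (SDR) is tight w.h.p. at every sufficiently small one.*

**Proof.** For each unit vector $\mathbf u\in\mathbb R^n$, the matrix $\operatorname{diag}(\mathbf{uu}^T,0)$ is feasible for (SDR-L). Hence

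$$\operatorname{val}(\text{SDR-L})\le\lambda_{\min}(\mathbf A^T\mathbf A)\le(1-\sqrt\gamma)^2+o(1).$$

The second inequality follows from the Marchenko–Pastur law [14], which is unaffected by the rank-one mean. Compare with (19), and apply Theorems 2.1 and 2.2(b). □
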